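# Constrained k-Median/Means with Outliers: Tight Parameterized Approximations from Correlation Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guessing one leader per cluster gives a $(3+\varepsilon)/(9+\varepsilon)$-approximation for metric $k$-median/means with $m$ outliers in $((m+k)/\varepsilon)^{O(k)}n^{O(1)}$ time (Chen, Han, Xu, Xu, and Zhang COCOON'23). The same ratios hold under many side constraints (Goyal, Jaiswal, and Kumar IPEC'20). We determine how far they can be improved, as a function of the constraint. In our model, clients form groups of size at most $q$ and of $T$ types. Each group picks from an arbitrary menu of ways to be connected or discarded, and the numbers of picks obey arbitrary linear inequalities. Connections carry integer weights up to $W$. We attach to every constraint a *correlation gap* $\gamma$, and give one randomized algorithm with ratio $\gamma+\varepsilon$ for all constraints, running in $f(k,q,T,W,\varepsilon)(m+k)^k n^{O(1)}$ time. Its assignment is integral when the assignment LP is integral, and may be fractional otherwise. Under the randomized Exponential Time Hypothesis, the supremum of $\gamma$ is the optimal ratio in this time regime for *every* class of constraints closed under a copying operation. For example, if a group uses at most $\ell$ clusters at a time, the threshold for $k$-median is $3-2(1-e^{-\ell})/\ell$. For $\ell$-fault-tolerant $k$-median with outliers and lists of allowed clusters, it is $3-2/\ell$ for every $\ell\ge2$.

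**Keywords:** Approximation algorithm · Fixed-parameter tractability · Constrained clustering · Clustering with outliers · Correlation gap

## 1 Introduction

In metric $k$-median/means we open $k$ facilities and pay, for every client, the $z$-th power of its distance to the facility serving it. Here $z=1$ for $k$-median and $z=2$ for $k$-means. Ratios below $1+2/e$ and $1+8/e$, respectively, are NP-hard [20]. A recent preprint matches the first bound in polynomial time [25].

Applications often restrict the assignment of clients. The best-known variant lets $m$ clients be discarded as outliers [8]. It has polynomial-time ratios $6.994+\varepsilon$ for $k$-median [17] and $9+\varepsilon$ for $k$-means [21]. Other variants bound the cluster sizes, balance colours, force clients together or apart, or connect a client to several facilities.

Fixed-parameter tractable (fpt) algorithms treat these variants more uniformly. Without constraints, Cohen-Addad et al. [11] guess a *leader* and a radius for each cluster, and reach the tight ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$ by submodular maximization. Agrawal et al. [1] keep these ratios with outliers, in time exponential in $m$. Tight ratios are also known under matroid constraints on the facilities [19] and for top-$cn$ objectives [13]. For constraints on the assignment, the standard guarantee is $3^z+\varepsilon$. It holds for capacities [12], for fairness [5], and, by Goyal et al. [16], for any constraint with an efficient assignment algorithm.

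Chen et al. [10] obtain $3^z+\varepsilon$ with outliers by enumerating leaders in a coreset, in $((m+k)/\varepsilon)^{O(k)}n^{O(1)}$ time. They accept a worse ratio than [1] in order to avoid exponential dependence on $m$, and they propose their method for constrained clustering in general. This raises the question studied here: *given a constraint, what is the best ratio attainable with an $m^{O(k)}$ dependence on the number of outliers?*

**Our Contribution.** We answer this question for constraints made of arbitrary rules on small groups of clients and arbitrary linear bounds on how often each choice is made. The group size $q$, the number $T$ of group types and the largest connection weight $W$ are parameters, together with $k$.

The answer is a quantity whose definition involves no metric. Suppose that connection costs are random, each varying by a factor of at most $3^z$. The *correlation gap* $\gamma_z(K)$ of a constraint $K$ is the largest factor by which the optimal expected cost can grow when the costs of different clusters are made independent. We prove the following.

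- One algorithm attains the ratio $\gamma_z(K)+\varepsilon$ for every $K$, in $f(k,q,T,W,\varepsilon)(m+k)^kn^{O(1)}$ time (Theorem 1). No constraint is violated, and the assignment is integral whenever the assignment LP is.
- For every class of constraints closed under *lifts*, no algorithm in this time regime beats the supremum of $\gamma_z$ over the class (Theorem 3). A lift places copies of a constraint on the edges of a hypergraph of clusters. The bound assumes the randomized Exponential Time Hypothesis (ETH). Its instances restrict groups to subsets of the clusters, and in general they use weights.
- Under the same hypothesis, the factor $(m+k)^k$ cannot be replaced by $(m+k)^{o(k)}$ (Proposition 1).

Finding a threshold thus reduces to proving a probabilistic inequality. Theorem 4 does this for two families, where the lower bounds hold with unit weights.

| Constraint class | $k$-median | $k$-means |
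|---|---|---|
| Each group uses at most $\ell$ clusters at a time | $3-2\frac{1-e^{-\ell}}{\ell}$ | $9-8\frac{1-e^{-\ell}}{\ell}$ |
| $\ell$-fault-tolerant with outliers and cluster lists, $\ell\ge2$ | $3-2/\ell$ | $9-8/\ell$ |

The first row runs from $1+2/e$ and $1+8/e$ at $\ell=1$ up to the ratios of [10, 16]. The case $\ell=1$ includes plain outliers and size bounds, so there the loss accepted in [10] is avoidable. In the second row a loss is unavoidable: without outliers the same problem has ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$.

The characterization is in the spirit of Raghavendra's theorem for constraint satisfaction [26]. The term correlation gap comes from [2], and gaps of this kind are known to govern concave coverage problems [7]. Our constraints need not yield submodular objectives, so the algorithms for those problems do not apply. Instead, we repeatedly choose facilities that imitate the statistics of the optimal ones, until the chosen facilities behave like independent copies of them. The analysis is an energy increment, as in regularity lemmas [15] and global correlation rounding [6]. Leaders and radii come from [10, 11], and the way we sample leaders from [16]. The hardness proof follows the pattern of the coverage reductions in [14, 23].

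Section 2 gives the model and the algorithm, Sect. 3 the lower bounds, and Sect. 4 the explicit ratios. Section 5 lists open problems.

## 2 A Decoupling-Based Fpt Approximation

Throughout, $z\in\{1,2\}$ and $\kappa=3^z$. Distances are rational, distinct points may be at distance zero, and $n$ is the input length.

**Definition 1.** *(Constraint) A constraint $K$ on $k$ clusters consists of a set $G$ of groups, each of one of $T$ types, and a rational polyhedron $Y$. A group $g$ of type $\tau$ contains $q_\tau\le q$ clients $(g,a)$. It has a menu $R_\tau\subseteq\{0,1\}^{q_\tau\times k}$ of options, where $A_{a,i}=1$ means that option $A$ connects $(g,a)$ to cluster $i$.*

*An assignment gives each group a distribution on its menu. It is integral if all these distributions are deterministic. It is feasible if $y\in Y$, where $y_{\tau,A}$ is the expected number of groups of type $\tau$ that pick $A$. We assume that a feasible integral assignment exists.*

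**Definition 2.** *(Constrained $k$-median/means) An instance consists of a constraint $K$ with client set $X$, a set $F$ of at least $k$ facilities, a metric $d$ on $X\cup F$, and weights $w_{x,i}\in\{1,\dots,W\}$. It also gives a bound $m$ on the number of unconnected clients (outliers) in any feasible integral assignment. A solution consists of distinct facilities $f_1,\dots,f_k$ and a feasible assignment. Connecting $x$ to cluster $i$ costs $w_{x,i}\,d(x,f_i)^z$, and the solution pays the expected total.*

*OPT is the least cost of a solution with an integral assignment. An $\alpha$-approximation is a solution of cost at most $\alpha\cdot\mathrm{OPT}$.*

Plain clustering with outliers has $q=T=W=1$: the options are the unit vectors and the zero vector, and the latter may be picked at most $m$ times. Size bounds and colour quotas are further inequalities in $Y$. Fault tolerance uses rows with several ones. Must-link and cannot-link conditions with components of size at most $q$ are expressed by menus. Capacities that depend on the facility rather than the cluster are not part of the model.

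To *evaluate* a tuple $(f_1,\dots,f_k)$ means to compute an optimal vertex of the linear program for its best assignment. If the polytope of feasible assignments is integral, so is the result. This holds for arbitrary menus whenever $Y$ consists of integer bounds on sums over a laminar family of coordinates, because the program is then a flow problem. An outlier budget and ordinary size bounds are examples.

**Definition 3.** *(Correlation gap) A profile $\nu$ gives each group $g$ a positive matrix $D^g$ and a finitely supported distribution $\nu_g$ on cost matrices $c$ with $D^g/\kappa\le c\le D^g$ entrywise. A policy gives each group a joint distribution of a matrix $c\sim\nu_g$ and an option $A$, such that the options form a feasible assignment. Let $\mathrm{val}(\nu)$ be the minimum of $\sum_g\mathbb E\langle A,c\rangle$ over all policies.*

*Let $\nu^\perp$ be the profile in which the $k$ columns of each cost matrix keep their distributions but are independent. Then $\gamma_z(K)$ is the least $\gamma\ge1$ such that*
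$$\mathrm{val}(\nu^\perp)\le\gamma\cdot\mathrm{val}(\nu)\quad\text{for all profiles }\nu.$$

Keeping the distribution of options and ignoring the costs shows that $\gamma_z(K)\le\kappa$.

**Leaders.** Let $\eta\le1/2$ be the reciprocal of an integer, to be fixed later. Fix an optimal integral solution with facilities $o_1,\dots,o_k$. Let $C_i$ be the set of clients connected to cluster $i$, and let $n_i=|C_i|$. Assume for now that $\mathrm{OPT}>0$. We guess powers of four $U\in[\mathrm{OPT},4\,\mathrm{OPT}]$ and $N_i\in[n_i,4n_i]$, with $N_i=1$ if $n_i=0$. Put
$$\theta_i=U/N_i,\qquad t_i=\theta_i^{1/z}.$$

The *core* of $C_i$ consists of its $\lceil\eta n_i\rceil$ clients nearest to $o_i$. Let $\rho_i$ be their largest distance to $o_i$, with $\rho_i=0$ if $n_i=0$. At least $n_i/2$ clients of $C_i$ are at distance at least $\rho_i$ from $o_i$. Hence
$$n_i\rho_i^z\le2U\quad\text{and}\quad\rho_i\le8t_i.\tag{1}$$

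To keep the chosen facilities distinct, we colour $F$ at random with $k$ colours [4]. We assume that each $o_i$ gets colour $i$, which has probability $k^{-k}$. If $n_i=0$, we may then take $o_i$ to be the first facility of colour $i$.

**Lemma 1.** *In time polynomial in $n$ and $1/\eta$ we can find a set $L$ of at most $m+2k+O(\eta^{-3}\log 2k)$ points with the following property. With probability at least $1/2$, for every $i$ some $b_i\in L$ has $d(b_i,o_i)\le\rho_i+\eta t_i$.*

*Proof.* Compute a constant-factor approximation $B\subseteq X$ for unweighted $(k+m)$-median/means on $X$ [3, 20]. Opening the outliers and the client of each $C_i$ nearest to $o_i$ costs at most $2^z\,\mathrm{OPT}$. Thus $\sum_xd(x,B)^z=O(\mathrm{OPT})$.

Let $L$ contain $B$ and the first facility of each colour. If the sum above is positive, add $O(\eta^{-3}\log2k)$ clients, drawn independently with probability proportional to $d(x,B)^z$.

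The claim is clear if $n_i=0$, or if a core client of $C_i$ is within $\eta t_i$ of $B$. Otherwise the core contributes at least $\eta n_i\cdot\eta^z\theta_i\ge\eta^3U/4$ to the sum. The sample then misses it with probability at most $1/(2k)$. □

We call $b_i$ the *leader* of cluster $i$. We guess the least positive multiple $r_i$ of $\eta t_i$ that is at least $d(b_i,o_i)$. By (1),
$$r_i\le\rho_i+2\eta t_i\le9t_i,\qquad r_i^z\le\rho_i^z+34\eta\theta_i.\tag{2}$$
Let $F_i$ be the set of facilities of colour $i$ within distance $r_i$ of $b_i$, and put
$$D_{x,i}=w_{x,i}\,(d(x,b_i)+r_i)^z.$$
Then $o_i\in F_i$, and every $f\in F_i$ serves $x$ at cost at most $D_{x,i}$.

**Labels.** A label records how much a facility saves relative to these upper bounds. Let
$$\Lambda=648W/\eta,\qquad\Sigma_i=\{0,\eta\theta_i,2\eta\theta_i,\dots,\Lambda\theta_i\}^q.$$
All the sets $\Sigma_i$ have the same size, denoted $|\Sigma|$. A label $s_i\in\Sigma_i$ is *valid* for $f\in F_i$ at group $g$ if
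$$w_{x,i}\,d(x,f)^z\le D_{x,i}-s_i(a)\quad\text{for every client }x=(g,a).$$
The zero label is always valid. A label vector $s=(s_1,\dots,s_k)$ defines the cost matrix
$$c(g,s)_{a,i}=\max\{D_{x,i}/\kappa,\ D_{x,i}-s_i(a)\},\qquad x=(g,a).$$

A *labeling* $\lambda$ gives each group a rational distribution on label vectors. Through $c(g,s)$ it defines a profile, whose value we write as $\mathrm{val}(\lambda)$. We call $\lambda$ *sparse* if, for every $i$, the expected number of groups with $s_i\neq0$ is at most $N_i$.

The optimum defines a deterministic sparse labeling $\lambda^*=(s_1^*,\dots,s_k^*)$. Entry $a$ of $s_i^*(g)$ is the largest value valid for $o_i$ if $(g,a)\in C_i$, and is zero otherwise.

**Lemma 2.** $\mathrm{val}(\lambda^*)\le\mathrm{OPT}+40kW\eta U$.

*Proof.* We use the optimal assignment as the policy. Let $x\in C_i$, and write $w=w_{x,i}$, $d=d(x,o_i)$ and $D=D_{x,i}$. Then $D\le w(d+2r_i)^z$. Under $\lambda^*$, this connection costs at most the largest of
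$$wd^z+\eta\theta_i,\qquad D-\Lambda\theta_i,\qquad D/\kappa.$$
Since $(d+2r_i)^z\le(1+\eta)d^z+(2/\eta)(2r_i)^z$, the second quantity is at most $(1+\eta)wd^z$ by (2). The third is at most $w\max\{d,r_i\}^z$. By (2) again, all three are at most
$$(1+\eta)\,w\max\{d,\rho_i\}^z+34W\eta\theta_i.$$
At most $\eta n_i$ clients of $C_i$ have $d<\rho_i$. By (1), replacing $d$ by $\max\{d,\rho_i\}$ therefore adds at most $2W\eta U$ to the cost of cluster $i$. Summing over all connections and using $n_i\theta_i\le U$ gives the claim. □

**Cells.** We next show that a bounded amount of information nearly determines $\mathrm{val}(\lambda)$. The difficulty is that the numbers $D_{x,i}$ span unboundedly many scales, and so do the cluster sizes. Number the clusters so that $N_1\le\dots\le N_k$, and put
$$Q=qk\Lambda,\qquad\delta=\eta/(36kQ).$$

Call a positive number *resolved* if it lies in $[\delta\theta_j,\theta_j/\delta]$ for some $j$. Split the resolved numbers into $O(k\delta^{-1}\log\delta^{-1})$ *bins*, within each of which numbers differ by a factor of at most $1+\delta$. The unresolved numbers form at most $k+1$ maximal intervals, and each of these is one further bin. By construction:

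$(*)$ For every $j$, each unresolved bin lies entirely below $\delta\theta_j$ or entirely above $\theta_j/\delta$.

Let $\mathcal P_0$ be the partition of $G$ into *cells* according to the type of $g$ and the bins of all its entries $D_{(g,a),i}$. The number of cells depends only on the parameters.

The $i$-th *histogram* of a labeling lists, for each $P\in\mathcal P_0$ and each $(\sigma_1,\dots,\sigma_i)$, the expected number of groups in $P$ whose first $i$ labels are $\sigma_1,\dots,\sigma_i$. Two labelings are *close* if, for every $i$, their $i$-th histograms are at $\ell_1$-distance at most $\delta N_i$.

**Lemma 3.** *If $\lambda$ is sparse and $\lambda'$ is close to $\lambda$, then $\mathrm{val}(\lambda')\le(1+\eta)\,\mathrm{val}(\lambda)+\eta U$.*

*Proof.* Take an optimal policy for $\lambda$ with rational probabilities. Split every group into *atoms* of one common mass, so that each atom $u$ has a definite label vector $\lambda(u)$, option $A_u$ and label vector $\lambda'(u)$. All sums over atoms are weighted by this mass. We build a policy for $\lambda'$ by permuting the options among the atoms of each cell. This preserves the count vector exactly, and hence feasibility.

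*Step 1: matching the labels.* We construct a permutation $\pi$ of the atoms of each cell. For $i=k,k-1,\dots,0$ in turn, match as many unmatched sources $u$ as possible to unmatched targets $\pi(u)$ in the same cell, subject to $\lambda(u)$ and $\lambda'(\pi(u))$ agreeing in the first $i$ labels.

Pairs from earlier stages also agree in these labels. So after stage $i$, the unmatched mass in each class $(P,\sigma_1,\dots,\sigma_i)$ is the difference of the two histogram entries. Thus $\lambda(u)$ and $\lambda'(\pi(u))$ differ in label $i$ on mass at most $\delta N_i$.

Define $\lambda''(\pi(u))=\lambda(u)$. For any fixed placement of options, the costs under $\lambda'$ and $\lambda''$ differ by at most $\sum_i\delta N_i\cdot q\Lambda\theta_i=Q\delta U$. It remains to place the options well for $\lambda''$.

*Step 2: moving the options.* Let $\theta(u)$ be the largest $\theta_i$ such that the $i$-th label of $\lambda(u)$ is nonzero. Let $v(u)$ be the largest unresolved entry $D_{x,i}$ used by $A_u$. Each is zero if there is no such value. By sparsity, and since every cost is at least $D_{x,i}/\kappa$,
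$$\sum_u\theta(u)\le kU,\qquad\sum_uv(u)\le\kappa\,\mathrm{val}(\lambda).\tag{3}$$

If $v(u)>\theta(u)$, then $u$ is a *stayer* and requests position $u$ for its option. Otherwise it is a *mover* and requests position $\pi(u)$. Each position is requested by at most one stayer $u$ and at most one mover $u'$. If both exist, the stayer wins when $v(u)>\theta(u')$, and the mover wins otherwise. The losers take the remaining positions of their cell arbitrarily.

Consider a connection of $A_u$ whose upper bound and saving change from $D,s$ to $D',s'$. Its cost grows by at most $(D'-D)_++(s-s')_+$. If $D$ is resolved, the first term is at most $\delta D$. These terms add up to at most $\delta\kappa\,\mathrm{val}(\lambda)$. Call the sum of all other terms for $A_u$ the *loss* of $u$. It has two parts.

- The terms $(s-s')_+$ vanish if $A_u$ goes to $\pi(u)$. In any case they total at most $Q\theta(u)$.
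- The unresolved terms $(D'-D)_+$ vanish if $A_u$ stays at $u$ or if $v(u)=0$. If $v(u)\le\theta_j$ for some $j$, they total at most $Q\delta\theta_j$ by $(*)$.

Using $(*)$ once more, we bound the loss in four cases.

1. A stayer $u$ gets its position. Then $\theta(u)\le\delta v(u)$, so the loss is at most $Q\delta v(u)$.
2. A mover $u$ gets its position. The loss is at most $Q\delta\theta(u)$.
3. A stayer $u$ loses to a mover $u'$. Then $\theta(u)<v(u)<\delta\theta(u')$, so the loss is at most $2Q\delta\theta(u')$.
4. A mover $u$ loses to a stayer $u'$. Then $\theta(u)\le\delta v(u')$, so the loss is at most $2Q\theta(u)\le2Q\delta v(u')$.

Each atom wins at most one conflict. By (3), the total loss is at most $3Q\delta(kU+\kappa\,\mathrm{val}(\lambda))$. Adding the resolved terms and Step 1, the cost grows by at most $36kQ\delta(\mathrm{val}(\lambda)+U)=\eta(\mathrm{val}(\lambda)+U)$. □

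**The algorithm.** Let $\xi=\delta/(6k^2|\Sigma|)$. Given a partition $\mathcal P$ of $G$, a *table* for cluster $i$ assigns a number $h(P,\sigma)$ to each $P\in\mathcal P$ and each nonzero $\sigma\in\Sigma_i$. These numbers must be nonnegative multiples of $\lceil\xi N_i/(|\mathcal P||\Sigma|)\rceil$ with sum at most $N_i$. There are at most $(1+|\mathcal P||\Sigma|/\xi)^{|\mathcal P||\Sigma|}$ tables.

A facility $f\in F_i$ *realizes* $h$ through a map $s_i:G\to\Sigma_i$ if all labels $s_i(g)$ are valid for $f$, and exactly $h(P,\sigma)$ groups of $P$ receive label $\sigma$, for all $P$ and $\sigma\ne0$. For each $f$, finding such a map is a bipartite matching problem.

**Algorithm 1.** Decoupling-based fpt approximation

```
Require: an instance and ε > 0      ("guess" means: branch over all choices)
  Colour F at random and compute L by Lemma 1
  Guess leaders b_1,...,b_k in L
  Evaluate the tuple whose i-th entry is the colour-i facility nearest to b_i
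  Guess U, N_1,...,N_k and r_1,...,r_k;  P ← P_0
  for ⌈k/ξ²⌉ rounds do
    for i = 1,...,k (in order of nondecreasing N_i) do
      Guess a table h for cluster i and the partition P
      Find f_i in F_i realizing h through some s_i; if none exists, end the branch
      Refine P according to the values of s_i
    Evaluate (f_1,...,f_k)
  return the cheapest solution evaluated in any branch
```

For a partition $\mathcal P$ refining $\mathcal P_0$, let $\lambda_{\mathcal P}$ be the labeling in which each group receives the $\lambda^*$-labels of a uniformly random group of its part. Let $\lambda_{\mathcal P}^\perp$ draw a separate, independent random group for each of the $k$ labels. Both labelings are sparse, and $\lambda_{\mathcal P}$ has the same histograms as $\lambda^*$. Column $i$ of $c(g,s)$ depends only on $s_i$, so
$$\mathrm{val}(\lambda_{\mathcal P}^\perp)\le\gamma_z(K)\,\mathrm{val}(\lambda_{\mathcal P}).\tag{4}$$

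**Lemma 4.** *Suppose that the colouring, the leaders, $U$, the $N_i$ and the $r_i$ are correct. Then in some round of some branch, the labeling $(s_1,\dots,s_k)$ is close to $\lambda_{\mathcal P}^\perp$, where $\mathcal P$ is the partition at the start of that round.*

*Proof.* Follow the branch in which every table is obtained by rounding down the counts of $s_i^*$ on the current partition. Rounding changes these counts by at most $\xi N_i$ in total. The facility $o_i$ realizes the table, through $s_i^*$ with some labels erased, so this branch is never ended early.

Let $p_i(\sigma|P)$ be the fraction of groups in $P$ with $s_i^*=\sigma$. Define the energy
$$\Phi(\mathcal P)=\sum_{i=1}^k\frac1{N_i}\sum_{P\in\mathcal P}\sum_{\sigma\neq0}|P|\,p_i(\sigma|P)^2\ \in[0,k].$$
For $P'\subseteq P$, put $\Delta_i(P',\sigma)=|P'|\,(p_i(\sigma|P')-p_i(\sigma|P))$. Refining $\mathcal P$ into parts $P'$ raises the $i$-th summand of $\Phi$ by exactly
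$$\frac1{N_i}\sum_{P'}\sum_{\sigma\ne0}\frac{\Delta_i(P',\sigma)^2}{|P'|}.\tag{5}$$
In particular, no summand ever decreases. Fix a round in which $\Phi$ grows by at most $\xi^2$, and let $\mathcal P$ be its initial partition.

Just before step $i$ of this round, the parts $P'$ are obtained by splitting each $P\in\mathcal P$ according to $s_1,\dots,s_{i-1}$. For these parts, (5) is at most $\xi^2$. Call $P'$ *marked* if one of these $i-1$ labels is nonzero on it. The marked parts contain at most $\sum_{j<i}N_j\le kN_i$ groups. By Cauchy–Schwarz,
$$\sum_{P'\text{ marked}}\ \sum_{\sigma\neq0}|\Delta_i(P',\sigma)|\le\sqrt{\xi^2N_i\cdot k|\Sigma|N_i}\le\xi k|\Sigma|N_i.$$
Each $P$ contains at most one unmarked part, and $\sum_{P'\subseteq P}\Delta_i(P',\sigma)=0$. So the unmarked parts contribute no more than the marked ones.

Rounding adds at most $\xi N_i$. Including $\sigma=0$ at most doubles the total, since the counts in $P'$ sum to $|P'|$. Therefore
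$$\sum_{P'}\sum_{\sigma\in\Sigma_i}\Big|\,\#\{g\in P':s_i(g)=\sigma\}-|P'|\,p_i(\sigma|P)\Big|\le6\xi k|\Sigma|N_i=\delta N_i/k.\tag{6}$$

Now let
$$E_i=\sum_{P\in\mathcal P}\ \sum_{\sigma_1,\dots,\sigma_i}\Big|\,\#\{g\in P:s_j(g)=\sigma_j\text{ for all }j\le i\}-|P|\prod_{j\le i}p_j(\sigma_j|P)\Big|.$$
We have $E_0=0$, and (6) with the triangle inequality gives $E_i\le E_{i-1}+\delta N_i/k$. Since the $N_i$ are nondecreasing, $E_i\le\delta N_i$. Merging the parts of $\mathcal P$ into the cells of $\mathcal P_0$ cannot increase this distance. □

Lemmas 1–4 combine to give the algorithmic half of our result.

**Theorem 1.** *There is a randomized algorithm that, for every $\varepsilon>0$ and every instance with constraint $K$, returns a $(\gamma_z(K)+\varepsilon)$-approximation with high probability. It runs in $f(k,q,T,W,\varepsilon)\cdot(m+k)^k\cdot n^{O(1)}$ time for a computable $f$. The assignment is integral if the polytope of feasible assignments is integral.*

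*Proof.* Suppose that the colouring and Lemma 1 succeed. If $\mathrm{OPT}=0$, then $B$ has cost zero, so $L$ contains a point at distance zero from each $o_i$. For these leaders, the first tuple evaluated has cost zero.

Otherwise, let $\lambda=(s_1,\dots,s_k)$ and $\mathcal P$ be as in Lemma 4. The labels are valid, so the tuple evaluated in that round costs at most $\mathrm{val}(\lambda)$. By Lemma 3, then (4), then Lemma 3 again,
$$\mathrm{val}(\lambda)\le(1+\eta)\,\gamma_z(K)\big((1+\eta)\,\mathrm{val}(\lambda^*)+\eta U\big)+\eta U.$$
By Lemma 2, $U\le4\,\mathrm{OPT}$ and $\gamma_z(K)\le9$, this is at most $(\gamma_z(K)+O(kW\eta))\,\mathrm{OPT}$. It suffices to take $\eta=\Theta(\varepsilon/(kW))$, where we assume $\varepsilon\le1$.

There are $|L|^k$ choices of leaders, $n^{O(1)}$ choices of $U$, and $(9/\eta)^k$ choices of radii. The $N_i$ have $O(\log n)^k\le k^{O(k)}n$ choices. Every partition has at most $|\mathcal P_0||\Sigma|^{k\lceil k/\xi^2\rceil}$ parts, so the number of table sequences depends only on the parameters. One run succeeds with probability at least $k^{-k}/2$, and we return the best of $O(k^k\log n)$ runs. □

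## 3 A Matching Lower Bound

By ETH we mean that 3SAT has no randomized algorithm subexponential in the number of variables. In this section a *hypergraph* $H$ has a vertex set $V$ split into equal parts $V_1,\dots,V_k$, and a multiset $E$ of edges $e=(e_1,\dots,e_k)\in V_1\times\dots\times V_k$. All vertices have the same degree.

**Definition 4.** *(Lift) Let $K$ be a constraint on $k$ clusters, $H$ a hypergraph and $M$ a positive integer. A lift of $K$ has cluster set $V$, and has $M$ copies of every group of $K$ on every edge $e$. A copy on $e$ of a group of type $\tau$ has type $(e,\tau)$. Its menu is $R_\tau$, with cluster $e_i$ playing the role of cluster $i$. The polyhedron $Y'$ of count vectors $(y^e)_{e\in E}$ may be any one satisfying:*

- *(L1) $(My,\dots,My)\in Y'$ for every $y\in Y$;*
- *(L2) $\frac1{M|E|}\sum_ey^e\in Y$ for every $(y^e)\in Y'$.*

*A class $\mathcal C$ is closed under lifts if, for each $K\in\mathcal C$, a lift belonging to $\mathcal C$ can be computed from $H$ and $M$ in time polynomial in $|E|$ and $M$.*

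An outlier budget lifts by multiplying it by $M|E|$. Size bounds and colour quotas of a cluster lift by multiplying them by $M$ times the degree. Classes defined by such conditions are therefore closed under lifts, provided that a group may be restricted to a list of allowed clusters.

Our starting point is the parameterized inapproximability of constraint satisfaction.

**Theorem 2.** *(Guruswami et al. [18]) Assume ETH. For some constant $\varepsilon_0>0$, no algorithm that is fpt in the number of variables distinguishes satisfiable 2-CSP instances from those in which every assignment violates an $\varepsilon_0$ fraction of the constraints.*

We may assume that the number of constraints is also bounded in terms of the parameter. To arrange this, replace parallel constraints by copies of their conjunction and rescale and round the multiplicities, which at worst halves $\varepsilon_0$. We use two further tools.

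- *Parallel repetition* [27]. The $t$-fold repetition of a projection game of value at most $1-\varepsilon$ has value at most $(1-\varepsilon/2)^{\Omega(\varepsilon t)}$, regardless of the alphabet size.
- *Small sample spaces* [24]. For fixed $t$ and $\zeta>0$, one can construct in $N^{O(1)}$ time a multiset of $(\log N)^{O(1)}$ strings of $N$ bits, in which any $t$ positions are within statistical distance $\zeta$ of uniform.

**Lemma 5.** *Fix $k$ and $\zeta>0$. Consider inputs consisting of a hypergraph $H$, nonempty label sets $L_v$, and maps $\pi_{e,v}:L_v\to[N]$ for $v\in e$. Suppose that a uniformly random edge satisfies $\Pr[v'\in e\mid v\in e]\le\zeta$ for all $v\ne v'$. Under ETH, no algorithm that is fpt in $|E|$ distinguishes the following cases.*

- *Yes: there are labels $u_v\in L_v$ such that, on every edge, the $k$ values $\pi_{e,v}(u_v)$ are equal.*
- *No: for all labels, these values are pairwise distinct on at least a $1-\zeta$ fraction of the edges.*

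*Proof.* Turn the instance of Theorem 2 into a projection game. The left prover gets a random constraint and answers with a satisfying pair. The right prover gets one of its two variables and must answer consistently. (If some constraint has no satisfying pair, we reject at once.) A constant number of parallel repetitions gives a game whose value is either $1$ or at most $\zeta/k^2$. Its left question is uniformly distributed.

Let each $V_i$ contain $\lceil1/\zeta\rceil$ copies of every left question, with the left answers as labels. To draw an edge, first draw a right question. Then, independently for each $i$, draw a left question conditioned on it, and a uniform copy of that question in $V_i$. The maps $\pi_{e,v}$ are the projections of the game.

Clearing denominators gives a regular multiset $E$ whose size is bounded in terms of the parameter. The random choice of copies gives the bound on $\Pr[v'\in e\mid v\in e]$. A satisfiable instance yields the Yes case.

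Given labels and indices $i\neq j$, let the left prover answer with the label of a random copy of its question in $V_i$. Let the right prover draw $e_j$ as above and answer with the projection of its label. They win with exactly the probability that the values of $e_i$ and $e_j$ agree. If the game has value at most $\zeta/k^2$, a union bound over $i,j$ yields the No case. □

We now turn any profile with a large gap into a reduction. Fix $K$, $\alpha\ge1$ and a profile $\nu$ with $\mathrm{val}(\nu^\perp)>\alpha\,\mathrm{val}(\nu)$. Let $\Gamma$ be the sum of all entries of all $D^g$. A coupling argument gives:

$(**)$ If every $\nu_g$ is changed by statistical distance at most $\zeta$, any policy can be transferred with the same distributions of options and with extra cost at most $\zeta\Gamma$.

So both values are continuous in the probabilities, and they are clearly continuous in the costs. After perturbing and scaling, we may assume the following.

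- Every $D^g_{a,i}/\kappa$ is a positive integer.
- Every $(\kappa c_{a,i}/D^g_{a,i})^{1/z}$, which lies in $[1,3]$, is rational.
- Each $\nu_g$ is the law of a matrix $c^g(\beta)$, where $\beta$ is a uniform string of a fixed number of bits.

Choose $\zeta>0$ with
$$\mathrm{val}(\nu^\perp)-(k+2)\zeta\Gamma>\alpha\,(\mathrm{val}(\nu)+\zeta\Gamma).\tag{7}$$
Fix an optimal policy for $\nu$ in which group $g$ picks option $A$ with rational probability $p_{g,A}$.

Given an input of Lemma 5, construct a multiset $\Omega$ of $M=(\log N)^{O(1)}$ sequences $\omega=(\omega_1,\dots,\omega_N)$ of such bit strings, in which any $k$ or fewer entries are jointly $\zeta$-close to uniform. Repeating each sequence a constant number of times makes all $Mp_{g,A}$ integers.

Take a lift of $K$ for $H$ and $M$, and index its groups by triples $(e,\omega,g)$. The facilities are the pairs $(v,u)$ with $u\in L_v$. For client $a$ of group $(e,\omega,g)$, we set:

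- its weight for cluster $e_i$ to $D^g_{a,i}/\kappa$, and its other weights, which are never used, to $1$;
- its distance to $(e_i,u)$ to $\big(\kappa\,c^g(\omega_j)_{a,i}/D^g_{a,i}\big)^{1/z}$, where $j=\pi_{e,e_i}(u)$;
- its distance to $(v,u)$ to $3$ if $v\notin e$.

Two distinct clients, or two distinct facilities, are at distance $2$. All client–facility distances lie in $[1,3]$, so this is a metric. Connecting the client above to cluster $e_i$ costs $c^g(\omega_j)_{a,i}$ if that cluster opens $(e_i,u)$. It costs $D^g_{a,i}$ if the cluster opens some $(v,u)$ with $v\notin e$.

**Lemma 6.** *In the Yes case, $\mathrm{OPT}\le M|E|\,(\mathrm{val}(\nu)+\zeta\Gamma)$. In the No case, every solution, even a fractional one, costs at least $M|E|\,(\mathrm{val}(\nu^\perp)-(k+2)\zeta\Gamma)$.*

*Proof.* In the Yes case, open $(v,u_v)$ for cluster $v$. Fix an edge $e$, and let $j$ be the common value of its projections. Group $(e,\omega,g)$ faces the cost matrix $c^g(\omega_j)$. For uniform $\omega\in\Omega$, its law is $\zeta$-close to $\nu_g$.

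By $(**)$, the groups on $e$ have a fractional assignment of cost at most $M(\mathrm{val}(\nu)+\zeta\Gamma)$ in which the copies of $g$ pick $A$ exactly $Mp_{g,A}$ times. For each $g$ this is a transportation problem with integer supplies and demands, so the assignment can be taken integral. It is feasible by (L1).

In the No case, consider any solution. If cluster $v$ opens a facility $(v,u)$, put $u_v=u$. Otherwise call $v$ *displaced* and choose $u_v\in L_v$ arbitrarily. Call an edge $e$ *good* if its $k$ projections are pairwise distinct, and no displaced $v\in e$ opens a facility $(v',u)$ with $v'\in e$. By the two bounds in Lemma 5, at most a $(k+1)\zeta$ fraction of the edges is not good.

Let $e$ be good, with projections $j_1,\dots,j_k$. Column $i$ of the cost matrix of $(e,\omega,g)$ is at least column $i$ of $c^g(\omega_{j_i})$. Indeed, the two are equal if $e_i$ is not displaced, and otherwise the former is column $i$ of $D^g$. As the $j_i$ are distinct, the matrix assembled from the latter columns has a law that is $\zeta$-close to $\nu_g^\perp$.

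Hence, for uniformly random $(e,\omega)$, we can couple the true cost matrix of $(e,\omega,g)$ with a sample of $\nu_g^\perp$ that it dominates, except with probability $(k+2)\zeta$. Use the option of $(e,\omega,g)$ on that sample. By (L2), this defines a policy for $\nu^\perp$. Its cost is at most the cost of the solution divided by $M|E|$, plus $(k+2)\zeta\Gamma$. □

**Theorem 3.** *Assume ETH. Let $\mathcal C$ be closed under lifts, let $\gamma_z(\mathcal C)=\sup_{K\in\mathcal C}\gamma_z(K)$, and let $1\le\alpha<\gamma_z(\mathcal C)$. Put $p=k+q+T+W$. For no computable $f,h$ is there an $\alpha$-approximation for the instances with constraints in $\mathcal C$ that runs in $f(p)\,(m+k)^{h(p)}\,n^{O(1)}$ time.*

*The same holds for unit weights if some $K\in\mathcal C$ has a profile with $\mathrm{val}(\nu^\perp)>\alpha\,\mathrm{val}(\nu)$ in which all entries of all $D^g$ equal $\kappa$.*

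*Proof.* Apply the construction to a suitable $K\in\mathcal C$ and $\nu$, with a lift in $\mathcal C$. By Lemma 6 and (7), an $\alpha$-approximation distinguishes the two cases of Lemma 5.

The parameter $p$ of the constructed instance is $O(|E|)$. We may take $m$ to be the number of all clients, which is $|E|(\log N)^{O(1)}$. Since $(\log N)^t\le t^{O(t)}N$, the total running time is fpt in $|E|$, a contradiction. If all entries of all $D^g$ equal $\kappa$, all weights in the construction are $1$. □

Theorems 1 and 3 identify $\gamma_z(\mathcal C)$ as the exact threshold. The exponent of $m$ in Theorem 1 is also of the right order.

**Proposition 1.** *Under ETH, no finite ratio is attainable in $f(k)(m+k)^{o(k)}n^{O(1)}$ time, even when $q=2$ and $T=W=1$.*

*Proof.* Given a graph with at least $\binom k2$ edges, place a facility at each vertex, with pairwise distances $1$. Each edge is a group of two clients located at its endpoints. A group is either discarded or has its clients connected to two different clusters. At least $\binom k2$ groups must be connected.

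A $k$-clique gives $\mathrm{OPT}=0$. Conversely, a solution of cost zero connects only edges spanned by its $k$ facilities, so these form a clique. Since $m$ is at most twice the number of edges, the claim follows from the $f(k)n^{o(k)}$ lower bound for Clique [9]. □

## 4 Explicit Ratios

We use the following selection rule of Lee and Singla [22], and include its short proof.

**Lemma 7.** *Let $R$ contain each $i$ independently with probability $x_i$, where $\sum_ix_i\le s$ and $s>0$. Looking only at $R$, one can select at most one of its elements so that each $i$ is selected with probability exactly $x_i(1-e^{-s})/s$.*

*Proof.* Give each $i\in R$ an independent uniform time $t\in[0,1]$, and let it survive with probability $e^{-x_it}$. Select the earliest survivor. Element $j$ is a survivor with time below $t$ with probability $1-e^{-x_jt}$. So $i$ is selected with probability
$$x_i\int_0^1e^{-t\sum_jx_j}\,dt\ \ge\ x_i\,\frac{1-e^{-s}}{s}.$$
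Rejecting the selected element with a suitable probability gives equality. □

Both upper bounds below treat one group at a time, in the following way. Let $(c,A)$ be its cost matrix and option under an optimal policy for $\nu$. Let $I(A)$ be the set of clusters used by $A$, and let $x_i=\Pr[i\in I(A)]$. Draw independent copies $(c^i,A^i)$ of $(c,A)$, one per cluster. The matrix whose column $i$ is taken from $c^i$ has law $\nu_g^\perp$. The set
$$R=\{i:i\in I(A^i)\}$$
contains each $i$ independently with probability $x_i$.

The *width* of a constraint is the largest $|I(A)|$ over all its options.

**Lemma 8.** *The class of constraints of width at most $\ell$ has correlation gap $\kappa-(\kappa-1)(1-e^{-\ell})/\ell$.*

*Proof.* Let $\beta=(1-e^{-\ell})/\ell$. Apply Lemma 7 to $R$ with $s=\ell$, and use option $A^i$ if $i$ is selected. A fixed option $A_0$ is used in this way with probability
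$$\beta\,|I(A_0)|\Pr[A=A_0]\le\Pr[A=A_0].$$
When nothing is selected, we can therefore draw an option so that the overall law is exactly that of $A$. This preserves feasibility.

Given that $i$ is selected, $(c^i,A^i)$ has the law of $(c,A)$ conditioned on $i\in I(A)$. Counting only the savings in the selected column, the expected cost is at most
$$\mathbb E\langle A,D^g\rangle-\beta\,\mathbb E\langle A,D^g-c\rangle\le(\kappa(1-\beta)+\beta)\,\mathbb E\langle A,c\rangle.$$
This proves the upper bound.

For the lower bound, take one group of $\ell$ clients and $r\ell$ clusters $(j,a)$. Option $j\in[r]$ connects each client $a$ to cluster $(j,a)$, and there are no count conditions. Under $\nu$, the connections of one uniformly random option cost $1$, and all other entries are $\kappa$. So $\mathrm{val}(\nu)=\ell$.

Under $\nu^\perp$, each of the $r\ell$ connections is cheap independently with probability $1/r$. As $r\to\infty$, the probability that some connection is cheap tends to $1-e^{-\ell}$. The probability that some option has two cheap connections tends to $0$. Hence $\mathrm{val}(\nu^\perp)\to\kappa\ell-(\kappa-1)(1-e^{-\ell})$. □

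In *$\ell$-fault-tolerant clustering with outliers and lists*, every client is its own group and has a list of allowed clusters. It is either connected to $\ell$ distinct clusters of its list or discarded, and at most $m$ clients are discarded.

**Lemma 9.** *For $\ell\ge2$, this class has correlation gap $\kappa-(\kappa-1)/\ell$. Its subclass with $m=0$ has correlation gap at most $1+(\kappa-1)/e$.*

*Proof.* Consider a client that the optimal policy serves with probability $p>0$. Write $I=I(A)$, so that $\sum_ix_i=p\ell$. Put $\bar c_i=\mathbb E[c_i\mid i\in I]$, with $\bar c_i=D_i$ if $x_i=0$. The client pays $\Pi=\sum_ix_i\bar c_i$.

For a set $J$ of clusters, price cluster $i$ at $\bar c_i$ if $i\in J$ and at $D_i$ otherwise. Let $\varphi(J)$ be the sum of the $\ell$ lowest prices in the list. If $n_y(J)$ counts the prices in the list that are at most $y$, then
$$\varphi(J)=\int_0^\infty(\ell-n_y(J))_+\,dy.$$
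Each $n_y$ is modular and nondecreasing. So $\psi(J)=\varphi(\emptyset)-\varphi(J)$ is monotone and submodular. Moreover,
$$p\,\varphi(\emptyset)-\mathbb E\,\psi(I)\le\Pi,\qquad p\,\varphi(\emptyset)\le\kappa\Pi.\tag{8}$$

Under $\nu^\perp$, serve the client on the event of probability $p$ on which $\psi(R)$ is largest, breaking ties at random. Connect it to the $\ell$ clusters defining $\varphi(R)$. The expected number of outliers is unchanged. Given $R$, the expected cost of each cluster is at most its price. So the client pays at most $p\,\varphi(\emptyset)-Z$, where $Z$ is the integral of $\psi(R)$ over that event.

We claim that $Z\ge\mathbb E\,\psi(I)/\ell$. By (8), the client then pays at most $(\kappa(1-1/\ell)+1/\ell)\,\Pi$, which is the upper bound.

Suppose first that $p\ge0.795$. The sets $R$ and $I$ have the same marginals. For monotone submodular $\psi$ with $\psi(\emptyset)=0$, this implies $\mathbb E\,\psi(R)\ge(1-1/e)\,\mathbb E\,\psi(I)$ [2]. Thus
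$$Z\ge p\,\mathbb E\,\psi(R)\ge p\,(1-1/e)\,\mathbb E\,\psi(I)\ge\mathbb E\,\psi(I)/2.$$
If $m=0$, then $p=1$, and the same estimate with (8) gives the bound $1+(\kappa-1)/e$.

Now suppose that $p<0.795$. Then $1-e^{-p\ell}\ge1-e^{-2p}\ge p$, by concavity and since $e^{-1.59}<0.205$. For the threshold $t\ge0$ defining the event, $Z=pt+\mathbb E(\psi(R)-t)_+$. By monotonicity and Lemma 7 with $s=p\ell$,
$$Z\ge pt+\frac{1-e^{-p\ell}}{p\ell}\sum_ix_i\,(\psi(\{i\})-t)_+\ge\frac1\ell\sum_ix_i\,\psi(\{i\})\ge\frac{\mathbb E\,\psi(I)}{\ell}.$$
The last step uses subadditivity. This proves the claim.

For the lower bound, take $\ell$ clusters, $r$ clients and $m=r-1$. Under $\nu$, all costs of a client are $1$ with probability $1/r$, and all are $\kappa$ otherwise. So $\mathrm{val}(\nu)=\ell$. Under $\nu^\perp$, the expected number of clients with at least two cheap connections is at most $\binom\ell2/r$. Hence $\mathrm{val}(\nu^\perp)\ge(1-o(1))(\kappa(\ell-1)+1)$ as $r\to\infty$. □

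Both classes are closed under lifts. For the first, let $Y'$ be defined by (L2); for the second, multiply the outlier budget by $M|E|$. In both lower-bound profiles, all entries of the $D^g$ can be taken equal to $\kappa$. Theorems 1 and 3 now give the following.

**Theorem 4.** *Let $\gamma=3^z-(3^z-1)(1-e^{-\ell})/\ell$ for constraints of width at most $\ell$. Let $\gamma=3^z-(3^z-1)/\ell$ for $\ell$-fault-tolerant clustering with outliers and lists, where $\ell\ge2$. In both cases the ratio $\gamma+\varepsilon$ is attainable in the time of Theorem 1, with an integral assignment in the second case. Under ETH, no ratio in $[1,\gamma)$ is attainable in the time of Theorem 3, even with unit weights.*

In particular, $k$-median/means with outliers, with or without lower and upper bounds on the cluster sizes, has width one and an integral assignment polytope. It therefore admits the ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$ in $f(k,\varepsilon)(m+k)^kn^{O(1)}$ time.

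## 5 Conclusion

Under ETH, for weighted $k$-median/means with any class of group and count constraints closed under lifts, the best ratio with an $m^{O(k)}$ dependence on the outliers is the correlation gap of the class. One algorithm attains this ratio for all such classes, and the leader ratios $3$ and $9$ are its worst case.

Three questions remain open. First, our bound on $f$ is doubly exponential in a polynomial of $k$ even for fixed $q$, $T$, $W$ and $\varepsilon$, and we do not know whether single-exponential dependence suffices. Second, Theorem 1 applies to problems without weights and lists, but Theorem 3 need not be tight for them, and their thresholds may depend on finer properties of the metric. Third, it would be useful to know for which constraints the factor $(m+k)^k$ can be removed, given that Proposition 1 rules this out in general.
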